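\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ex}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\Pro}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\OC}{\textsc{One-Choice}}
\newcommand{\TC}{\textsc{Two-Choice}}
\newcommand{\Replay}{\textsc{Replay}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\SEQ}{\mathrm{SEQ}}
\newcommand{\BATCH}{\mathrm{BATCH}}

\title{Balanced Allocations in Batches:\\ Parallelizing Any Process of Bounded Bias at an Additive Cost}
\author{Claude}
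\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $m$ balls are placed into $n$ bins in batches of size $b$. The balls of a batch follow the same rule independently, and load information is refreshed only between batches. So far, gap bounds in this model have been derived separately for each family of processes.

We give a reduction that applies to \emph{every} sequential process that selects each bin with probability at most $C/n$, for a constant $C$. The resulting batched process is computed centrally between batches, and it only mixes \OC{} with rules of the given process. We prove the following.
\begin{enumerate}
\item For any weight distribution, $b\to\infty$ and $m\le e^{o(b)}$, with probability $1-o(1)$ the batched load vector equals, up to $o(b)$ balls, a load vector of the sequential process plus an \emph{independent} \OC{} vector of at most $(1+o(1))Cb$ balls.
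\item For weights of finite variance and $m\le e^{\min(b,n)}$, the optimal expected gap in batches is, up to constant factors, the optimal sequential gap plus the gap of \OC{} with $b$ balls. This holds for every convex set of such rules containing \OC{}, and so on every regular graph. An additive bound holds for all $m$ if the sequential expected gap is bounded and all rules close to \OC{} are permitted.
\item On every $d$-regular graph of edge connectivity $\kappa\ge1$, for unit weights, $b\le e^n$ and any number of batches, we obtain a gap of $\Oh(\frac d\kappa\log^3n\log\log n+\sqrt{(b/n)\log n})$ with high probability. When the first term is of lower order, the optimal gap is $(1+o(1))\sqrt{2(b/n)\log n}$, whatever the graph.
\end{enumerate}
\end{abstract}

\section{Introduction}

\textbf{Motivation.} In balanced allocations~\cite{ABKU99,BCSV06}, $m$ balls (jobs) arrive one by one, and each must be placed into one of a few randomly offered bins (servers) out of $n$. The aim is a small \emph{gap} between the maximum and the average load. Good strategies are known for many ways of offering bins: independent samples, the endpoints of a random edge of a graph, or a single sample that may be rejected once. Nearly all of them need the outcome of each allocation before making the next one.

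The batched model of Berenbrink, Czumaj, Englert, Friedetzky and Nagel~\cite{BCE12} removes this assumption. A rule is fixed at the start of a batch, and $b$ balls apply it in parallel. There are two evident obstacles to a small gap. A batched process cannot beat the best sequential process. Nor can it correct the fluctuations within a batch, which are those of \OC{} (uniformly random placement) with $b$ balls.

One would expect the two obstacles to reinforce each other. On a cycle, for instance, an imbalance has to be moved over a long distance, and every step of this movement is based on outdated loads. Accordingly, the known bound for general graphs is the \emph{product} of a sequential bound and $b/n$. We show that the optimal gap is given by the \emph{sum} of the two obstacles.

\medskip
\textbf{Related Work.} Mitzenmacher~\cite{M00} and Dahlin~\cite{D00} observed that greedy rules suffer from herding when their information is old. For \TC{} with $b=n$, a gap of $\Oh(\log n)$ was proved in~\cite{BCE12}.

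Our starting point is the work of Los and Sauerwald~\cite{LS22a}, who showed that a whole class of processes can be parallelized, even with weighted balls. Their class is given by two conditions: a bias away from heavy bins ($\mathcal C_1$) and a bound of $C/n$ on each allocation probability ($\mathcal C_2$). On $d$-regular graphs of conductance $\Phi$ they obtained a gap of $\Oh(\frac{d^2}{\Phi}\cdot\frac bn\cdot\log n)$. Their refined bounds are also linear in $b/n$, which is unavoidable for \TC{}. Batches of varying size are among their open problems.

For uniform samples, the optimal order of the gap has since been found for a wide range of $b$. \TC{} achieves $\Theta(\log n/\log\log n)$ for $b=n$ and $\Oh(\log\log n)$ for $b=n^{1-\epsilon}$~\cite{LS22b}. For $2n\log n\le b\le n^3$, a tuned $(1+\beta)$-process achieves $\Oh(\sqrt{(b/n)\log n})$, and this is optimal among all processes that fix a probability vector for each batch~\cite{LS23}. The latter paper also asks about two-thinning with outdated information.

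Meanwhile, the best sequential strategies under other constraints lie outside these analyses. For graphical allocation, the bound of Peres, Talwar and Wieder~\cite{PTW15} depends on the expansion. Bansal and Feldheim~\cite{BF22} used flows to obtain a polylogarithmic gap on every connected regular graph of bounded degree, and Okechukwu~\cite{O26} sharpened their bound. For two-thinning, Feldheim, Gurel-Gurevich and Li~\cite{FGL21} designed strategies that depend on the history of the process.

Our proof uses two known ideas. The first is to generate adaptive samples by moving a front through a Poisson process. This is the \emph{soft local time} method of Popov and Teixeira~\cite{PT15}. The second is to run an algorithm on buffered outcomes and to refill the buffer later, as Joulani, Gy\"orgy and Szepesv\'ari~\cite{JGS13} do for bandits with delayed feedback. They keep one buffer per action. For us an action is an entire probability vector, and there may be exponentially many. Our contribution is that a single buffer of about $Cb$ balls serves all actions, that batches of independent and identically distributed balls can refill it, and that its content remains essentially a \OC{} allocation.

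\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.55}
\begin{tabular}{ccccc}
\textbf{Graph} & \textbf{Batch Size} & \textbf{Weights} & \textbf{Gap Bound} & \textbf{Reference}\\\hline
$d$-reg., conduct.\ $\Phi$ & $b\ge n$ & random & $\Oh(\frac{d^2}{\Phi}\cdot\frac bn\cdot\log n)$ & \cite{LS22a}\\
$d$-reg., conduct.\ $\Phi$ & $b\le e^n$ & random & $\Oh(\frac d\Phi\log n+g_b)$ & Thm~\ref{thm:graph}\\\hline
cycle & $b\ge n$ & random & $\Oh(b\log n)$ & \cite{LS22a}\\
cycle & $b\le e^n$ & unit & $\Oh(\log^2n+g_b)$ & Thm~\ref{thm:graph}\\\hline
$d$-reg., edge conn.\ $\kappa$ & $b=1$ & unit & $\Oh(G_0)$ & \cite{O26}\\
$d$-reg., edge conn.\ $\kappa$ & $b\le e^n$ & unit & $\Oh(G_0+g_b)$ & Thm~\ref{thm:graph}\\
$d$-reg., edge conn.\ $\kappa$ & $b\le e^n$, $G_0=o(g_b)$ & unit & $(1+o(1))g_b$, tight & Thm~\ref{thm:sharp}, Prop~\ref{pro:sharp}\\\hline
\end{tabular}
\caption{Consequences for graphical allocation, where $g_b:=\sqrt{2(b/n)\log n}$ and $G_0:=\frac d\kappa\log^3n\log\log n$. Random weights have a finite exponential moment. The upper bounds hold at the end of any given batch.}
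\label{tab}
\end{table}

\medskip
\textbf{Our Results.} We show that condition $\mathcal C_2$ alone makes a process parallelizable. Let $\cA$ be any sequential process satisfying $\mathcal C_2$ with a constant $C$, and let $v^t$ be its load vector after $t$ balls. For a given horizon $m\ge n$, Theorem~\ref{thm:main} constructs a batched process whose load vector $x^m$ satisfies, with high probability\footnote{That is, with probability at least $1-n^{-c}$ for a constant $c>0$. We abbreviate this as w.h.p.} and in every bin,
\[
v^{m-K}+q^{K-r}\;\le\;x^m\;\le\;v^{m-K}+q^{K+r}\qquad(\text{if }m\ge K).
\]
Here $q^k$ is a \OC{} allocation of $k$ balls that is independent of $v^{m-K}$, while $r=\Oh(\sqrt{b\log m}+\log m)$ and $K=Cb+\Oh(r)$. The process $\cA$ need not be monotone, Markovian or self-stabilizing. The weights need no moment beyond their mean, and the batches may have varying sizes up to $b$.

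This determines the price of batching. Fix any convex set of rules that contains \OC{} and satisfies $\mathcal C_2$. Let $\SEQ$ and $\BATCH$ be the optimal expected gaps of sequential and batched processes using these rules, and let $\varphi(b)$ be the expected gap of \OC{} with $b$ balls. For weights of finite variance and horizons $m\le e^{\min(b,n)}$, Theorem~\ref{thm:opt} gives
\[
\max\{\SEQ,\varphi(b)\}\;\le\;\BATCH\;\le\;\SEQ+\Oh(\varphi(b)).
\]
This also applies where the value of $\SEQ$ is unknown.

Theorem~\ref{thm:allm} removes the restriction on $m$ from the additive bound, in the form of a tail estimate. It assumes that the expected gap of $\cA$ is bounded in time, that all rules in a small neighbourhood of \OC{} are permitted, and that the weights have finite variance. Table~\ref{tab} lists the consequences for graphs. For example, when $n\log^6n\le b\le e^n$, the optimal gap on the cycle is the same as on the complete graph, including the leading constant. We also obtain bounds for two-thinning and for batches of size $n^{1-\epsilon}$.

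Our batched process does not simply apply $\cA$ to outdated loads, which can fail badly~\cite{LS22a}. It knows $b$, and between batches it simulates $\cA$ on a record of earlier allocations. Within a batch, the balls neither communicate nor know their position.

\medskip
\textbf{Organization.} Section~\ref{sec:notation} defines the model. Section~\ref{sec:reduction} contains the reduction, and Section~\ref{sec:allm} extends it to all $m$. Applications follow in Section~\ref{sec:app}. Section~\ref{sec:lower} has the lower bounds and the characterization of the optimal gap, and Section~\ref{sec:concl} lists open problems.

\section{Notation}\label{sec:notation}

\subsection{Basic Notation, Batches and Weights}

There are $n\ge2$ bins, initially empty. Weights are drawn independently from a distribution $W$ on $[0,\infty)$ with $\Ex W=1$, and we put $S:=\Ex{W^2}$. As in~\cite{LS22a}, the weight of a ball is drawn after its bin is chosen. The \emph{label} of a ball is the pair of its bin and its weight.

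For $x\in\mathbb R^n$ let $|x|:=\sum_ix_i$, $\avg(x):=|x|/n$ and
\[
\Gap(x):=\max_ix_i-\avg(x).
\]
This function is convex and subadditive, and it does not change if a constant vector is added to $x$. Inequalities between vectors are meant coordinatewise. Probability vectors are indexed by bins rather than ranks, and $u:=(1/n,\dots,1/n)$. Logarithms are natural.

A \emph{sequential process} chooses a probability vector $p^t$ as a function of the first $t-1$ labels, and draws the $t$-th label from $p^t\times W$. This covers strategies that also use private coins or earlier offers: take $p^t$ to be the conditional distribution of the next bin given the earlier labels. We write $v^t$ for the load vector after $t$ balls. \OC{} always uses $u$. Its load vector after $k$ balls is $q^k$, with $q^k:=0$ for $k\le0$, and $\varphi(k):=\Ex{\Gap(q^k)}$.

\begin{framed}
\noindent\underline{Batched Process}\\
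\textsf{Parameters:} Batch sizes $b_1,b_2,\ldots\in\{1,\dots,b\}$.\\
\textsf{Iteration:} For $j=1,2,\ldots$, choose a probability vector $p$ based on $b_j$, private coins and the labels from earlier batches. Then draw $b_j$ labels independently from $p\times W$.
\end{framed}

Its load vector after $m$ balls is $x^m$. The process is \emph{$b$-batched} if all $b_j$ equal $b$.

\subsection{Classes of Processes}

A \emph{rule set} is a closed convex set $\cP$ of probability vectors with $u\in\cP$. A process is \emph{in $\cP$} if it only uses vectors from $\cP$. Convexity expresses that a ball may pick its rule at random. We use two conditions, the first of which is from~\cite{LS22a}.
\begin{itemize}
\item \textbf{Condition $\mathcal C_2$:} For some $C\ge1$, every $p\in\cP$ satisfies $p\le Cu$.
\item \textbf{Margin $\gamma>0$:} $u+y\in\cP$ whenever $\sum_iy_i=0$ and $\|y\|_2\le\gamma$.
\end{itemize}
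If a ball may go to any of $d$ uniformly sampled bins, the achievable vectors form a rule set with $C=d$. The same holds for one sample from each of $d$ equal groups of bins. In \emph{two-thinning}, a uniform sample $i$ is accepted with some probability $\alpha_i$, and otherwise the ball goes to a fresh uniform sample. This gives a rule set with $C=2$. In \emph{graphical allocation}, a ball goes to an endpoint of a uniformly random edge, and a rule specifies for each edge the probability of either endpoint.

\begin{lem}\label{lem:margin}
On a connected simple regular graph, the graphical rule set satisfies $\mathcal C_2$ with $C=2$ and has margin $n^{-3}$.
\end{lem}
\begin{proof}
A vertex is offered with probability $2/n$, and fair coins on all edges give $u$. Any $y$ with zero sum is the net inflow of a flow on a spanning tree that carries at most $\|y\|_1/2\le\sqrt n\|y\|_2/2$ on each edge. Biasing the coin of an edge can move any mass up to $1/(2|E|)\ge n^{-2}$ across it, in either direction.
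\end{proof}

\subsection{Processes as Moving Fronts}

Give each bin a column $(0,\infty)$ with an independent Poisson process of rate one, and give each point an independent weight from $W$. Call this configuration $\Pi$. A \emph{front} is a vector $f\ge0$. A point in column $i$ is \emph{below} $f$ if its height is at most $f_i$. Let $N(f)$ be the number of points below $f$, and let $L(f)$ be the vector of their total weights in the $n$ columns.

A \emph{step in direction $p$} moves $f$ to $f+\xi p$, where $\xi$ is the least value for which a new point lies below the front. The step returns $\xi$ and the label of this point. The next lemma is a special case of the method of~\cite{PT15}.

\begin{lem}\label{lem:front}
Start at $f=0$ and take steps whose directions are probability vectors, determined by the earlier returned values and by randomness independent of $\Pi$. Conditional on the past, a step in direction $p$ returns an $\mathrm{Exp}(1)$ variable $\xi$ and an independent label with law $p\times W$. After any fixed number of steps, the points above the front, with heights measured from the front, form a copy of $\Pi$ independent of the past.
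\end{lem}
\begin{proof}
By induction, the distances $E_i$ from the front to the next points are independent $\mathrm{Exp}(1)$ variables. So $\xi=\min_iE_i/p_i$ is $\mathrm{Exp}(1)$, and independently of $\xi$ the minimum is attained at $i$ with probability $p_i$. By memorylessness, the remaining distances in the other columns are again independent $\mathrm{Exp}(1)$ variables. The step does not depend on any later spacing or on any weight above the old front.
\end{proof}

We can therefore \emph{run a sequential process $\cA$ on $\Pi$}, by taking its $t$-th step in direction $p^t$. Let $\sigma_t$ be the sum of the first $t$ values of $\xi$. Joining consecutive fronts linearly gives a path $\Lambda(s)$, $s\ge0$, with
\[
|\Lambda(s)|=s,\qquad N(\Lambda(\sigma_t))=t,\qquad L(\Lambda(\sigma_t))=v^t .
\]
The path up to time $s$ does not change if we delete points that are not below $\Lambda(s)$.

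\section{The Reduction}\label{sec:reduction}

\begin{thm}\label{thm:main}
Let $\cP$ be a rule set satisfying $\mathcal C_2$, let $\cA$ be a sequential process in $\cP$, and fix any batch sizes that are at most $b$. Let $\ell\ge1$, and let $K$ be an integer with
\begin{equation}\label{eq:K}
K\ge Cb+r,\qquad\text{where } r:=\big\lceil33C^2\sqrt{K\ell}\,\big\rceil .
\end{equation}
Then there is a batched process in $\cP$ with the following property. Let $m$ be the number of balls at the end of any batch, and put $k:=\min(m,K)$ and $t:=m-k$. Then $x^m$ can be coupled with $v^t$ and with a \OC{} process $q$ independent of $v^t$, so that
\[
\Pro{v^t+q^{k-r}\le x^m\le v^t+q^{k+r}}\ge1-12\,m\,e^{-\ell}.
\]
\end{thm}

Every integer $K\ge(\sqrt{Cb}+35C^2\sqrt\ell)^2$ satisfies~\eqref{eq:K}. On the event in the theorem,
\begin{equation}\label{eq:gap}
\Gap(x^m)\le\Gap(v^t)+Z_k,\qquad Z_k:=\max_iq_i^{k+r}-\avg(q^{k-r})=\Gap(q^{k+r})+\frac Un,
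\end{equation}
where $U:=|q^{k+r}-q^{k-r}|$ is the weight of at most $2r$ balls.

The proof rests on three observations.
\begin{enumerate}
\item Let $\cA$ and the batched process move through the \emph{same} configuration $\Pi$, with the batched front ahead by about $Ku$. By $\mathcal C_2$, the front of $\cA$ rises by at most about $Cbu$ in $b$ steps. So these steps only meet balls that have already been allocated, and they can be computed in advance.
\item The next batch can use the average direction of these steps, which restores the lead. The distance covered by a batch is random, and there may be no rule in $\cP$ that undoes an overshoot. We therefore aim slightly too far and carry the remainder over to the next batch.
\item The points between the two fronts have not yet been seen by $\cA$. They lie in a strip of almost constant height, so they form an independent \OC{} allocation, up to a few balls.
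\end{enumerate}

\subsection{The Batched Process}

Put $D:=3\sqrt{K\ell}$. By~\eqref{eq:K} we have $3\ell\le D\le K$ and $K\ge C(b+2D)$. By Lemma~\ref{lem:tails}, if $X$ has mean at most $2K$ and is either Poisson or a sum of independent $\mathrm{Exp}(1)$ variables, then
\begin{equation}\label{eq:dev}
\Pro{|X-\Ex X|\ge D}\le2e^{-D^2/(6K)}\le2e^{-\ell}.
\end{equation}
Define the \emph{target path}
\[
T(s):=\begin{cases}su&\text{if }0\le s\le K,\\ Ku+\Lambda(s-K)&\text{if }s\ge K,\end{cases}
\]
so that $|T(s)|=s$. The cone $\cK:=\{cp:c\ge0,\ p\in\cP\}$ is closed under addition, since $\cP$ is convex. Thus
\begin{equation}\label{eq:cone}
T(s')-T(s)\in\cK\ \text{ for }s\le s',\qquad\text{and}\qquad0\le f\le C|f|u\ \text{ for }f\in\cK .
\end{equation}

\begin{framed}
\noindent\underline{\Replay{} Process}\\
\textsf{Parameters:} A sequential process $\cA$, and $K,\ell$.\\
\textsf{Initialization:} Front $R_0:=0$, $a_0:=0$, and an empty record of points.\\
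\textsf{Iteration:} For each batch $j=1,2,\ldots$:
\begin{enumerate}\itemsep0pt
\item Set $a_j:=\max\{a_{j-1},\,|R_{j-1}|+b_j+D\}$. Compute $T(a_j)$ by running $\cA$ on the recorded points.
\item Allocate the batch using $p:=(T(a_j)-R_{j-1})/(a_j-|R_{j-1}|)$.
\item Draw independent $\mathrm{Exp}(1)$ variables $\xi_1,\dots,\xi_{b_j}$, and let $\Gamma_j$ be their sum. If the $s$-th ball has label $(i,w)$, record a point of weight $w$ in column $i$ at height $(R_{j-1})_i+(\xi_1+\dots+\xi_s)p_i$. Set $R_j:=R_{j-1}+\Gamma_jp$.
\item If $|\Gamma_j-b_j|>D$, \emph{give up} and use $u$ in all later batches.
\end{enumerate}
\end{framed}

The vector $p$ depends only on earlier batches. So by Lemma~\ref{lem:front}, we may generate the labels and the variables $\xi_s$ by taking $b_j$ steps in direction $p$ through a configuration $\Pi$. Until the process gives up, the record after batch $j$ then consists of the points of $\Pi$ below $R_j$, and the load vector is $L(R_j)$. From now on, $\Lambda$, $T$ and $v^t$ refer to the run of $\cA$ on all of this $\Pi$.

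\subsection{Step 1: The Front Follows the Target}

\begin{lem}\label{lem:track}
If \Replay{} has not given up before batch $j$, then it computes $T(a_j)$ correctly and its vector $p$ lies in $\cP$. If it does not give up in batch $j$ either, then
\[
T(a_j)-2CDu\le R_j\le T(a_j).
\]
\end{lem}
\begin{proof}
Let $\rho_j:=T(a_j)-R_j$. We prove by induction that $\rho_j\in\cK$ and $|\rho_j|\le2D$, which gives the last claim by~\eqref{eq:cone}. We have $\rho_0=0$. For the inductive step, consider
\[
f:=T(a_j)-R_{j-1}=\rho_{j-1}+\big(T(a_j)-T(a_{j-1})\big)\in\cK .
\]
Its mass is $|f|=a_j-|R_{j-1}|=\max\{|\rho_{j-1}|,\,b_j+D\}\le b+2D$. Hence $f\le C(b+2D)u\le Ku$.

If $a_j\le K$, no points are needed to compute $T(a_j)$. Otherwise,
\[
\Lambda(a_j-K)=T(a_j)-Ku=R_{j-1}+f-Ku\le R_{j-1}.
\]
So the run of $\cA$ up to time $a_j-K$ meets only recorded points, and the computed value is correct. It follows that $p=f/|f|\in\cP$.

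Finally, $\rho_j=(|f|-\Gamma_j)p$. If $|\Gamma_j-b_j|\le D$, then
\[
0\le b_j+D-\Gamma_j\le|f|-\Gamma_j\le\max\{|\rho_{j-1}|,\,b_j+D-\Gamma_j\}\le2D.\qedhere
\]
\end{proof}

\subsection{Step 2: Completing the Proof of Theorem~\ref{thm:main}}

The time $a_j$ is random and depends on $\Pi$. The next lemma replaces it by a fixed step of $\cA$.

\begin{lem}\label{lem:strip}
Fix an integer $m\ge1$, and put $k:=\min(m,K)$, $t:=m-k$ and $F:=\Lambda(\sigma_t)$. Let $q$ be the \OC{} process obtained by taking steps from $F$ in direction $u$. Then $q$ is independent of $v^t$. Moreover, there is an event $\mathcal E_m$, determined by $\Pi$ and of probability at least $1-10e^{-\ell}$, on which the following holds. Every front $R$ with
\[
N(R)=m\qquad\text{and}\qquad T(a)-2CDu\le R\le T(a)\ \text{ for some }a\ge0
\]
satisfies $R\ge F$ and $v^t+q^{k-r}\le L(R)\le v^t+q^{k+r}$.
\end{lem}
\begin{proof}
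Independence follows from Lemma~\ref{lem:front}. For any integer $m'\ge0$, put $k':=\min(m',K)$, $t':=m'-k'$ and $s(m'):=\sigma_{t'}+k'$. Then $T(s(m'))=\Lambda(\sigma_{t'})+k'u$. By Lemma~\ref{lem:front}, for a fixed $y\in[-k',K]$ the count $N(T(s(m'))+yu)-t'$ is Poisson with mean $k'+y$. So by~\eqref{eq:dev}, except with probability $2e^{-\ell}$,
\begin{equation}\label{eq:count}
m'+y-D<N\big(T(s(m'))+yu\big)<m'+y+D.
\end{equation}
Let $r_1:=\lceil3CD\rceil\le4CD$ and $r_2:=10C^2D$, so that $r_2+D\le r\le K$. Put $m^-:=\max(m-r_1,0)$ and $m^+:=m+r_1$. Let $\mathcal E_m$ be the event that
\begin{enumerate}\itemsep0pt
\item[(a)] $N(T(s(m^-)))<m<N(T(s(m^+))-2CDu)$;
\item[(b)] $s(m^+)-s(m)\le2r_1$ and $s(m)-s(m^-)\le2r_1$;
\item[(c)] $N(F+(k+r_2)u)\le m+r$, and, if $k\ge r_2$, also $N(F+(k-r_2)u)\ge m-r$.
\end{enumerate}
The four inequalities in (a) and (c) follow from four instances of~\eqref{eq:count}; the first one is trivial if $m^-=0$. Each difference in (b) is a sum of at most $r_1$ independent terms $X$ that are equal to $1$ or are $\mathrm{Exp}(1)$. In both cases $\Ex{e^{X/2}}\le2$. So each difference exceeds $2r_1$ with probability at most $(2/e)^{r_1}\le e^{-\ell}$, using $r_1\ge9\ell$. Altogether, $\Pro{\mathcal E_m}\ge1-10e^{-\ell}$.

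Now assume $\mathcal E_m$, and let $R$ and $a$ be as in the statement. As $T$ and $N$ are monotone, (a) forces $s(m^-)<a<s(m^+)$. By (b), $|a-s(m)|\le8CD$. Using~\eqref{eq:cone} and $T(s(m))=F+ku$, we obtain
\[
F+(k-r_2)u\le R\le F+(k+r_2)u .
\]
By (c), the points below the right-hand front are the $t$ points of $\cA$ and at most the first $k+r$ points of $q$. This proves the upper bound on $L(R)$. If $k\ge r_2$, then $R\ge F$, and by (c) the first $k-r$ points of $q$ are below $R$, which proves the lower bound. If $k<r_2$, then $t=0$, $F=0$ and $q^{k-r}=0$, so there is nothing left to prove.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:track}, \Replay{} is a batched process in $\cP$. Let $m=b_1+\dots+b_j$. By~\eqref{eq:dev}, it gives up within the first $j\le m$ batches with probability at most $2me^{-\ell}$. Otherwise $N(R_j)=m$ and $x^m=L(R_j)$, and on $\mathcal E_m$ Lemmas~\ref{lem:track} and~\ref{lem:strip} give the claim.
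\end{proof}

\begin{rem}
If $K\ge2Cb+r$, the theorem also holds when the labels of each batch are reported one batch late. Indeed, $R_{j-1}$ does not depend on the labels of batch $j-1$. Further, $T(a_j)-R_{j-2}\in\cK$ has mass at most $2b+3D\le K/C$, so the simulation for batch $j$ stays below $R_{j-2}$.
\end{rem}

\begin{rem}
The proof of Theorem~\ref{thm:main} does not use that $u$ is uniform. The ``bins'' may therefore be any finite set of outcomes with a reference distribution $u$. For instance, an online algorithm that assigns signs to independent samples from a finitely supported distribution on vectors satisfies $p\le2u$, where $u$ corresponds to random signs.
\end{rem}

\section{An Upper Bound for Any Number of Balls}\label{sec:allm}

\Replay{} eventually gives up. We now show how to restart it without accumulating the imbalances of earlier runs. In this section $W$ is fixed with $S<\infty$, $C$ is at most a constant, and $n$ is sufficiently large. Implicit constants depend only on $W$ and on the bound on $C$.

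\begin{thm}\label{thm:allm}
Let $\cP$ be a rule set that satisfies $\mathcal C_2$ and has margin $\gamma$. Let $\cA$ be a sequential process in $\cP$ with $\Ex{\Gap(v^t)}\le G$ for all $t$. For $b\ge1$, put $\nu:=\lceil n+b+G+1/\gamma\rceil$ and $\ell:=140\log\nu$, and let $K$ be the least integer satisfying~\eqref{eq:K}. Then there are a constant $c$ and a $b$-batched process in $\cP$ such that, for every multiple $m$ of $b$ and all $g_1,g_2\ge0$,
\[
\Pro{\Gap(x^m)>g_1+g_2+c}\le\sup_t\Pro{\Gap(v^t)>g_1}+\max_{k\le K}\Pro{Z_k>g_2}+n^{-3}.
\]
\end{thm}

The idea is to hide the existing imbalance among the points of a new configuration. If it is spread over a large enough height, then $\cA$ cannot distinguish it from ordinary randomness and removes it. We use the parameters
\[
\Delta:=\nu^{20},\qquad H:=\nu^{90},\qquad M_1:=\nu^{110},\qquad M:=\nu^{120}.
\]
Note that $K=\Oh(\nu)$. Let $y$ denote the current load vector minus its average, so $\|y\|_2\le\|y\|_1\le2n\Gap(y)$.

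Fix a compact subinterval of $(0,\infty)$ that has positive probability under $W$, and cut it into $\Delta$ equal parts. One part $I$ has $\Pro{W\in I}=\Omega(1/\Delta)$. Its length is $\Oh(1/\Delta)$, and its left end is some $w_0=\Theta(1)$.

\begin{framed}
\noindent\underline{\Replay{} with Restarts}\\
\textsf{Iteration:} Alternate between the following two phases.
\begin{enumerate}\itemsep0pt
\item \emph{Epoch.} Let $x$ be the current load vector and $d_i:=x_i-\min_jx_j$. Start \Replay{} afresh, but first \emph{plant} $\lfloor d_i/w_0\rfloor$ points in column $i$ of its record, for each $i$. Their heights are uniform in $[0,H]$ and their weights follow $W$ conditioned on $I$, all independently. Run $J$ batches, where $J$ is independent and uniform in $\{M+1,\dots,2M\}$.
\item \emph{Recovery.} While $\|y\|_2>\Delta$, allocate a batch using $p:=u-\gamma y/\|y\|_2$.
\end{enumerate}
\end{framed}

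\begin{lem}\label{lem:epoch}
Condition on the history before an epoch, and let $M_1<a\le2M$. There is a step $t$, determined by this history and $a$, and a coupling under which, with probability $1-\Oh(\nu^{-10})$, the gap after $a$ batches of this run of \Replay{} is at most $\Gap(v^t)+Z_K+\Oh(1)$.
\end{lem}
\begin{proof}
An epoch starts with $\|y\|_2\le\Delta$, so $d_i\le2\Delta$. Hence the number of planted points is $P=\Oh(n\Delta)$, and their total weight in column $i$ is $d_i\pm\Oh(1)$.

The balls of the epoch are generated from a fresh configuration $\Pi$. Let $\Pi'$ be $\Pi$ together with the planted points, and define $N'$, $L'$, $\Lambda$ and $T$ from $\Pi'$. The record is a subset of $\Pi'$ that contains all points of $\Pi'$ below the current front. So Lemma~\ref{lem:track} holds with the same proof. The probability of giving up is at most $4Me^{-\ell}=4\nu^{-20}$.

We first compare the laws of $\Pi'$ and $\Pi$. Suppose that a single point is planted, in column $i$. The density of the new law with respect to the old one is $X/\mu$, where $X$ counts the points of column $i$ with height at most $H$ and weight in $I$, and $\mu:=H\cdot\Pro{W\in I}$. Under the old law, $X$ is Poisson with mean $\mu$. So the total variation distance is at most $\Ex{|X/\mu-1|}\le\mu^{-1/2}$. Adding the same independent points to two configurations does not increase their distance. By the triangle inequality, the distance between $\Pi'$ and $\Pi$ is thus at most
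\[
P\mu^{-1/2}=\Oh(n\Delta^{3/2}H^{-1/2})=\Oh(\nu^{-14}).
\]
At this cost in probability, we may treat $\Pi'$ as a Poisson configuration in all events that it determines. In particular, we may assume that $\Pi'$ satisfies $\mathcal E_{m'}$ for all integers $m'\in[ab,ab+P]$.

Next, let $t_1:=M_1-K$. By the inequalities of Markov and Chebyshev, the following hold with probability $1-\Oh(\nu^{-10})$: the total weight at heights up to $H$ is at most $nH\nu^{10}$, $\Gap(v^{t_1})\le G\nu^{10}$, and $\avg(v^{t_1})\ge t_1/(2n)$. Then
\[
\min_iv_i^{t_1}\ge\frac{t_1}{2n}-nG\nu^{10}>nH\nu^{10}.
\]
So $\Lambda(\sigma_{t_1})$ has passed height $H$ in every column.

Let $R$ be the front after $a$ batches. Then $m':=N'(R)$ lies in $[ab,ab+P]$, and Lemma~\ref{lem:strip} gives $R\ge\Lambda(\sigma_{m'-K})\ge\Lambda(\sigma_{t_1})$. Hence all planted points are below $R$, and $m'=ab+P$. The actual load of bin $i$ is therefore
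\[
x_i+L(R)_i=\min_jx_j+L'(R)_i\pm\Oh(1).
\]
The claim follows from Lemma~\ref{lem:strip} and~\eqref{eq:gap}, with $t:=ab+P-K$.
\end{proof}

\begin{lem}\label{lem:recover}
Condition on the history before an epoch, and let $\tau$ be the number of recovery batches that follow it. Then $\Pro{\tau\ge1}=\Oh(\nu^{-10})$ and $\Ex{\tau^2}=\Oh(\nu^2M^2)$.
\end{lem}
\begin{proof}
We have $\Ex{\Gap(v^t)+Z_K}\le G+K+r=\Oh(\nu)$. The first claim follows from Lemma~\ref{lem:epoch} with $a=J$, the bound $\|y\|_2\le2n\Gap(y)$ and Markov's inequality.

Let $y^{(i)}$ be the vector $y$ after $i$ recovery batches, and let $Y_i:=\|y^{(i)}\|_2$. Condition on the past, and assume $Y_i>\Delta$. The mean of $y^{(i+1)}$ is $(1-b\gamma/Y_i)y^{(i)}$, and the variances of its coordinates sum to at most $bS$. Since $Y_i-b\gamma\ge S/\gamma$,
\[
\sqrt{\Ex{Y_{i+1}^2}}\le\sqrt{(Y_i-b\gamma)^2+bS}\le Y_i-b\gamma+\frac{bS}{2(Y_i-b\gamma)}\le Y_i-\frac{b\gamma}2.
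\]
By Minkowski's inequality, $(Y_i+ib\gamma/2)^2$ stopped at $\tau$ is a supermartingale. Therefore $\Ex{\tau^2}\le4\Ex{Y_0^2}/(b\gamma)^2$. Finally, $Y_0$ is at most $\Delta$ plus the weight of $2Mb$ balls, so $\Ex{Y_0^2}=\Oh(M^2b^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:allm}]
Let $m=jb$ with $j\ge1$. We say that an epoch starts at $s$ if its first batch is batch $s+1$. Any $M$ consecutive integers contain at most one start.

We first bound the probability that batch $j$ is a recovery batch. For $h\ge1$, consider the starts $s$ with $(h-1)M<j-s\le hM$. If batch $j$ belongs to the recovery after such an epoch, then $\tau\ge\max\{1,(h-3)M\}$. By Lemma~\ref{lem:recover}, the probability is at most
\[
\sum_{h\le\nu^6}\Oh(\nu^{-10})+\sum_{h>\nu^6}\Oh\Big(\frac{\nu^2}{(h-3)^2}\Big)=\Oh(\nu^{-4}).
\]

Next, a given batch $j'$ is the last one of some epoch with probability
\[
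\sum_s\Pro{\text{an epoch starts at }s}\cdot\Pro{J=j'-s}\le\frac1M.
\]
Suppose that batch $j$ is among the first $M_1$ batches of an epoch other than the first. Then either the previous epoch ended at one of the batches $j-M_1,\dots,j-1$, or batch $j-M_1$ is a recovery batch. This has probability at most $M_1/M+\Oh(\nu^{-4})=\Oh(\nu^{-4})$.

In all other cases, batch $j$ lies in the first epoch, or in an epoch that started at some $s<j-M_1$. Condition on $s$, on the history up to $s$, and on $J\ge j-s$. The last event is independent of the run of \Replay{}. Theorem~\ref{thm:main} in the first case, and Lemma~\ref{lem:epoch} in the second, show that $\Gap(x^m)\le\Gap(v^t)+Z_k+c$ for some fixed $t$ and $k\le K$, except with probability $\Oh(\nu^{-10})$. A union bound completes the proof.
\end{proof}

For the weight distributions of~\cite{LS22a}, the bound takes the following explicit form.

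\begin{cor}\label{cor:explicit}
In Theorem~\ref{thm:allm}, assume also that $\Ex{e^{\lambda W}}<\infty$ for some $\lambda>0$ and that $b,G,1/\gamma\le e^n$. Then there is a constant $c$ such that, for every multiple $m$ of $b$, $g\ge0$ and $z\ge1$,
\[
\Pro{\Gap(x^m)>g+\sqrt{2CS\cdot\tfrac bn\cdot z}+c\Big(\sqrt{\tfrac bn}+z\Big)}\le\sup_t\Pro{\Gap(v^t)>g}+ne^{-z}+2n^{-3}.
\]
\end{cor}
\begin{proof}
Here $\ell=\Oh(n)$, so $\sqrt{(K+r)/n}\le\sqrt{Cb/n}+\Oh(1)$ and $r/n=\Oh(\sqrt{b/n}+1)$. We bound the two parts of $Z_k$ in~\eqref{eq:gap}. Lemma~\ref{lem:bernstein} applies to $\Gap(q^{k+r})$. Markov's inequality for $e^{\lambda U}$ gives $U=\Oh(r)$, except with probability $e^{-r}\le n^{-3}$.
\end{proof}

\section{Application to Graphical Allocations, Thinning and Small Batches}\label{sec:app}

Recall that $g_b=\sqrt{2(b/n)\log n}$ and $G_0=\frac d\kappa\log^3n\log\log n$. On a connected simple $d$-regular graph with edge connectivity $\kappa$ and conductance $\Phi$, there are sequential graphical processes with the following gaps. Each bound holds at every fixed step, in expectation and w.h.p.
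\begin{enumerate}\itemsep0pt
\item[(i)] $\Oh(G_0)$ for unit weights, by the strategy of~\cite{BF22}; see \cite[Theorem~4.4]{O26}.
\item[(ii)] $\Oh(\log^2n)$ for unit weights on the cycle \cite[Theorem~4.1]{O26}.
\item[(iii)] $\Oh(\frac d\Phi\log n)$ for weights with a finite exponential moment \cite[Theorem~6.2]{LS22a}. The bound in expectation follows by Jensen's inequality from the bound on the potential in that proof.
\end{enumerate}

\begin{thm}\label{thm:graph}
Let $b\le e^n$, and let $\Oh(G)$ be the bound in any of the settings (i)--(iii). In that setting there is a $b$-batched graphical process such that, for every multiple $m$ of $b$, w.h.p.\ $\Gap(x^m)=\Oh(G+g_b)$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:margin} and Corollary~\ref{cor:explicit} with $z:=3\log n$. In each setting, $G$ is $\Omega(\log n)$ and at most polynomial in $n$.
\end{proof}

For large batches we can also reach the optimal leading constant.

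\begin{thm}\label{thm:sharp}
Consider unit weights on a connected simple regular graph, and let $b\le e^n$ satisfy $G_0=o(g_b)$. There is a $b$-batched graphical process such that, for every multiple $m$ of $b$, $\Gap(x^m)\le(1+o(1))g_b$ with probability $1-o(1)$.
\end{thm}
\begin{proof}
Bound (i) is derived from \cite[Theorem~3.1]{O26}, which concerns a fixed family of vectors $h$ with zero sum, given by a hierarchical partition of the graph. It applies to every process with $p^t\le2u$ such that, for some $\eta\in(0,1/4]$ and all these $h$,
\[
\operatorname{sgn}\langle h,v^t\rangle\cdot\langle h,p^{t+1}\rangle\le-\eta\|h\|_2^2/n\qquad\text{whenever }\langle h,v^t\rangle\ne0 .
\]
It gives a gap of $\Oh(\log n/\eta)$ at every step, in expectation and w.h.p. The strategy in (i) meets this condition with $\log n/\eta=\Oh(G_0)$.

Let $\beta:=\max\{\sqrt{G_0/g_b},1/n\}=o(1)$, and replace each vector $p$ of this strategy by $(1-\beta)u+\beta p$. As $\langle h,u\rangle=0$, the condition now holds with $\beta\eta$. So the new sequential process has gap $\Oh(G_0/\beta)=o(g_b)$. If $\cP$ is the graphical rule set, the new process is in $(1-\beta)u+\beta\cP\subseteq\cP$. This rule set satisfies $\mathcal C_2$ with $C=1+\beta$ and has margin $\beta n^{-3}$. Corollary~\ref{cor:explicit} with $S=1$ and $z:=\log n+\log\log n$ gives the claim.
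\end{proof}

The next two statements only need Theorem~\ref{thm:main}.

\begin{cor}
For unit weights and any multiple $m\le n^{\Oh(1)}$ of $b$, there is a $b$-batched two-thinning process for which, with probability $1-o(1)$, $\Gap(x^m)$ is $\Oh(\log n/\log\log n)$ if $b=n$, and $\Oh(g_b)$ if $b\ge n\log n$.
\end{cor}
\begin{proof}
By \cite[Theorem~2]{FGL21}, for any polynomial horizon some sequential two-thinning process keeps the gap at $\Oh(\log n/\log\log n)$ throughout, with probability $1-o(1)$. Use~\eqref{eq:gap} with $\ell:=\log(mn^2)$ and $K=\Oh(b)$. If $b=n$, then $Z_k$ is at most the maximum load of \OC{} with $\Oh(n)$ balls, which is $\Oh(\log n/\log\log n)$ w.h.p. If $b\ge n\log n$, then $Z_k=\Oh(g_b)$ w.h.p.\ by Lemma~\ref{lem:bernstein}.
\end{proof}

These are the orders of the gap of \OC{} after a single batch.

\begin{cor}
Let $\epsilon\in(0,1)$ and $C$ be constants, let $b\le n^{1-\epsilon}$, and consider unit weights. For every sequential process in a rule set $\cP$ satisfying $\mathcal C_2$, there is a $b$-batched process in $\cP$ with the following property. For every multiple $m\le\exp(n^{1-\epsilon})$ of $b$, there are a step $t\le m$ and a coupling under which w.h.p.\ $\Gap(x^m)\le\Gap(v^t)+4/\epsilon$.
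\end{cor}
\begin{proof}
Take $\ell:=2n^{1-\epsilon}$ and $K=\Oh(n^{1-\epsilon})$. The probability that some bin receives $j:=\lceil4/\epsilon\rceil$ of the first $K+r$ balls of \OC{} is at most $n\cdot((K+r)/n)^j=\Oh(n^{-3})$. Otherwise $Z_k\le4/\epsilon$.
\end{proof}

For example, V\"ocking's process~\cite{V03}, which samples one bin from each of $d=\Oh(1)$ groups, has gap $\log\log n/(d\log\phi_d)+\Oh(1)$ w.h.p.~\cite{BCSV06}, where $\phi_d$ is the generalized golden ratio. In the above range, the same samples achieve the same bound in batches.

\section{Lower Bounds}\label{sec:lower}

We first show that no rule does better than \OC{} in the first batch.

\begin{pro}\label{pro:first}
Every $b$-batched process satisfies $\Ex{\Gap(x^b)}\ge\varphi(b)$.
\end{pro}
\begin{proof}
The expected maximum load after one batch is a continuous function of $p$, and repeatedly averaging the largest and smallest entries of $p$ converges to $u$. So it suffices to show that averaging $p_1$ and $p_2$ does not increase this function.

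Condition on all weights $w_s$, on the set of balls sent to $\{1,2\}$, and on the bins of the other balls. The maximum load is then $\psi(\sum_s\varepsilon_sw_s)$ for an even convex function $\psi$. Here the sum is over the balls sent to $\{1,2\}$, and the $\varepsilon_s$ are independent signs with mean $\theta:=(p_1-p_2)/(p_1+p_2)$. We may assume $\theta\ge0$.

Generate each sign by forcing it to be $+1$ with probability $\theta$, and tossing a fair coin otherwise. Given the set of forced balls, the sum is $X+w$, where $X$ is symmetric and $w$ is the weight of the forced balls. Averaging $p_1$ and $p_2$ replaces $w$ by a variable in $[-w,w]$ independent of $X$. The function $y\mapsto\Ex{\psi(X+y)}$ is even and convex, so this does not increase the expectation.
\end{proof}

Fix a rule set $\cP$ and a positive multiple $m$ of $b$. Define the \emph{cost} of a process as the largest of its expected gaps after $b,2b,\dots,m$ balls. Let $\SEQ$ and $\BATCH$ be the infimum of the cost over all sequential and all $b$-batched processes in $\cP$, respectively.

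\begin{thm}\label{thm:opt}
Let $\cP$ satisfy $\mathcal C_2$, let $S<\infty$, and let $b\le m\le e^{\min(b,n)}$. There is a constant $c$, depending only on $C$ and $S$, such that
\[
\max\{\SEQ,\varphi(b)\}\le\BATCH\le\SEQ+c\cdot\varphi(b).
\]
\end{thm}
\begin{proof}
A batched process in $\cP$ is also a sequential process in $\cP$. Together with Proposition~\ref{pro:first}, this gives the lower bound.

For the upper bound we need three facts about $\varphi$. It is subadditive, because $\Gap$ is. It is non-decreasing by Jensen's inequality. Finally, $\varphi(b)=\Omega(1+\sqrt{b/n})$. Indeed, $\varphi(1)\ge1/2$, and for $b\ge n$, Jensen's inequality over the weights gives
\[
\varphi(b)\ge\tfrac12\Ex{|q_1^b-\avg(q^b)|}\ge\tfrac12\Ex{|\mathrm{Bin}(b,1/n)-b/n|}=\Omega(\sqrt{b/n}).
\]

Put $\ell:=4\min(b,n)$ and $K:=c_1b$, where $c_1$ is an integer with $c_1\ge C+66C^2\sqrt{c_1}+1$. Then~\eqref{eq:K} holds, and $r=\Oh(\sqrt{bn})$. Apply Theorem~\ref{thm:main} to any sequential process $\cA$ in $\cP$, at a multiple $m'\le m$ of $b$. The corresponding step $t\le m$ is also a multiple of $b$.

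If the event of that theorem fails, the gap is at most the total weight, whose second moment is at most $Sm^2$. By~\eqref{eq:gap} and the Cauchy--Schwarz inequality,
\[
\Ex{\Gap(x^{m'})}\le\Ex{\Gap(v^t)}+\varphi(2K)+\frac{2r}n+\sqrt{12Sm^3e^{-\ell}}.
\]
The first term is at most the cost of $\cA$. The other three are at most $2c_1\varphi(b)$, $\Oh(\sqrt{b/n})$ and $\sqrt{12S}$, so each is $\Oh(\varphi(b))$.
\end{proof}

Finally, the constant in Theorem~\ref{thm:sharp} cannot be improved, even after a long initial period.

\begin{pro}\label{pro:sharp}
Consider unit weights, $b=\omega(n\log n)$, and any $b$-batched process in a rule set satisfying $\mathcal C_2$ with constant $C$. For every constant $\epsilon\in(0,1)$ and every multiple $m\ge0$ of $b$,
\[
\Pro{\max\{\Gap(x^m),\Gap(x^{m+b})\}>(1-\epsilon)g_b}=1-o(1).
\]
\end{pro}
\begin{proof}
Condition on $x^m$ and on the vector $p$ of the next batch. We may assume that $y_i:=x_i^m-m/n\le g_b$ for all $i$. Let $X_i\sim\mathrm{Bin}(b,p_i)$ be the number of new balls in bin $i$, and let $\mu_i:=y_i+bp_i-b/n$. After the batch, bin $i$ exceeds the average by $\mu_i+X_i-bp_i$.

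If some $\mu_i>g_b$, then by Chebyshev's inequality this excess is at most $(1-\epsilon)g_b$ with probability at most $(Cb/n)/(\epsilon g_b)^2=o(1)$.

Otherwise, since $\sum_i\mu_i=0$, at least $\epsilon n/3$ bins have $\mu_i\ge-\epsilon g_b/2$. Each of them has $bp_i\ge b/n-2g_b=(1-o(1))b/n$. So for large $n$, the value $(1-\epsilon/2)g_b$ is at most $(1-\epsilon/3)\sqrt{2\log n}$ standard deviations of $X_i$. By Lemma~\ref{lem:moderate},
\[
\Pro{X_i-bp_i>(1-\epsilon/2)g_b}\ge n^{-(1-\epsilon/3)^2-o(1)}.
\]
The $X_i$ are negatively associated~\cite{DR98}. Hence the probability that none of these events occurs is at most $\exp(-n^{\Omega(1)})$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that a bound of $\Oh(1/n)$ on the allocation probabilities suffices to turn a sequential process into a batched one, at the additive cost of $\Oh(b)$ \OC{} balls over an exponentially long horizon. In the range of Theorem~\ref{thm:opt}, finding the order of the optimal gap in batches is thereby reduced to the sequential problem. Any future improvement there carries over without a new analysis.

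\Replay{} simulates the sequential process centrally. It is open whether the bounds of Theorem~\ref{thm:graph} can be reached with little communication along the edges of the graph. It is also open whether Theorem~\ref{thm:opt} holds with a constant independent of $C$. Finally, our buffer is sized for the largest batch, and it would be interesting to let it shrink again when batches become smaller.

\begin{thebibliography}{99}\small
\bibitem{ABKU99} Y.~Azar, A.~Z.~Broder, A.~R.~Karlin, and E.~Upfal. Balanced allocations. \emph{SIAM J.\ Comput.}, 29(1), 1999.
\bibitem{BF22} N.~Bansal and O.~N.~Feldheim. The power of two choices in graphical allocation. In \emph{STOC}, 2022.
\bibitem{BCE12} P.~Berenbrink, A.~Czumaj, M.~Englert, T.~Friedetzky, and L.~Nagel. Multiple-choice balanced allocation in (almost) parallel. In \emph{APPROX--RANDOM}, 2012.
\bibitem{BCSV06} P.~Berenbrink, A.~Czumaj, A.~Steger, and B.~V\"ocking. Balanced allocations: The heavily loaded case. \emph{SIAM J.\ Comput.}, 35(6), 2006.
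\bibitem{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{D00} M.~Dahlin. Interpreting stale load information. \emph{IEEE Trans.\ Parallel Distrib.\ Syst.}, 11(10), 2000.
\bibitem{DR98} D.~Dubhashi and D.~Ranjan. Balls and bins: A study in negative dependence. \emph{Random Structures \& Algorithms}, 13(2), 1998.
\bibitem{FGL21} O.~N.~Feldheim, O.~Gurel-Gurevich, and J.~Li. Long-term balanced allocation via thinning. arXiv:2110.05009, 2021.
\bibitem{JGS13} P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari. Online learning under delayed feedback. In \emph{ICML}, 2013.
\bibitem{LS22a} D.~Los and T.~Sauerwald. Balanced allocations in batches: Simplified and generalized. arXiv:2203.13902, 2022.
\bibitem{LS22b} D.~Los and T.~Sauerwald. Balanced allocations with the choice of noise. arXiv:2206.07503, 2022.
\bibitem{LS23} D.~Los and T.~Sauerwald. Balanced allocations in batches: The tower of two choices. In \emph{SPAA}, 2023. arXiv:2302.04399.
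\bibitem{M00} M.~Mitzenmacher. How useful is old information? \emph{IEEE Trans.\ Parallel Distrib.\ Syst.}, 11(1), 2000.
\bibitem{O26} O.~Okechukwu. Sharper bounds for graphical two-choice allocation. arXiv:2611.01369, 2026.
\bibitem{PTW15} Y.~Peres, K.~Talwar, and U.~Wieder. Graphical balanced allocations and the $(1+\beta)$-choice process. \emph{Random Structures \& Algorithms}, 47(4), 2015.
\bibitem{PT15} S.~Popov and A.~Teixeira. Soft local times and decoupling of random interlacements. \emph{J.\ Eur.\ Math.\ Soc.}, 17(10), 2015.
\bibitem{V03} B.~V\"ocking. How asymmetry helps load balancing. \emph{J.\ ACM}, 50(4), 2003.
\end{thebibliography}

\appendix
\section{Tools}

The first bound is standard; see \cite[Chapter~2]{BLM13}.

\begin{lem}\label{lem:tails}
Let $X$ have mean $\mu$ and be either Poisson or a sum of independent $\mathrm{Exp}(1)$ variables. Then $\Pro{|X-\mu|\ge y}\le2\exp(-y^2/(2\mu+2y))$ for all $y>0$.
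\end{lem}

\begin{lem}\label{lem:bernstein}
If $\Ex{e^{\lambda W}}<\infty$ for some $\lambda>0$, there is a constant $c=c(W)$ such that, for all $k\ge0$ and $z>0$,
\[
\Pro{\Gap(q^k)>\sqrt{2S\cdot\tfrac kn\cdot z}+cz}\le ne^{-z}.
\]
\end{lem}
\begin{proof}
The variable $q_i^k-\avg(q^k)$ is a sum of $k$ independent centred terms $w(B-1/n)$, where $w\sim W$ and $B$ is an independent Bernoulli variable with mean $1/n$. For $j\ge2$, the $j$-th absolute moment of a term is at most $\Ex{W^j}/n\le\frac{j!}2c^{j-2}S/n$, for a suitable $c$. Now apply Bernstein's inequality \cite[Theorem~2.10]{BLM13} and a union bound over the bins.
\end{proof}

The last statement is the classical moderate deviation estimate for the binomial distribution, a consequence of Stirling's formula.

\begin{lem}\label{lem:moderate}
Let $X$ be binomial with standard deviation $\sigma$. If $z\to\infty$ and $z=o(\sigma)$, then $\Pro{X-\Ex X>z\sigma}=\exp(-(1+o(1))z^2/2)$.
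\end{lem}

\end{document}
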